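# Finding Craig's Simplex in Polynomial Time at a Polynomially Small Purity Margin, from Polynomially Many Noiseless Pixels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral unmixing seeks $N$ endmembers from $L$ mixed pixels. The identifiability theorem for the HyperCSI algorithm assumes Dirichlet abundances and $L\to\infty$, so that almost pure pixels eventually occur. Craig's criterion needs much less: a uniform pixel purity level $\gamma$ whose *margin* $1-1/(N\gamma^2)$ exceeds $1/N$. However, the known methods for that setting solve a nonconvex problem or enumerate facets.

We give a deterministic polynomial-time algorithm that recovers the endmembers exactly from noiseless data whenever the margin is at least $CN^{-1/4}\sqrt{\log L}$. A randomized variant needs only $CN^{-1/3}\log L$. No abundance distribution is assumed. The deterministic guarantee survives the addition of arbitrary further mixtures, and it gives almost sure asymptotic identifiability for a class of distributions that contains the Dirichlet family. The margin conditions require $N$ to exceed an absolute constant.

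***Index Terms***— Hyperspectral unmixing, Craig's criterion, pixel purity, sufficiently scattered condition, hyperplane, polynomial time

## 1. INTRODUCTION

Under the linear mixing model, hyperspectral pixels lie in a simplex whose vertices are the material spectra, or endmembers. Craig [2] proposed estimating this simplex by the smallest one that encloses the data. Lin, Chi, Wang and Chan [1] estimate its bounding hyperplanes with their HyperCSI algorithm. Their main result [1, Theorem 2] states that, for noiseless data with i.i.d. Dirichlet abundances, HyperCSI identifies both Craig's simplex and the true simplex with probability one (w.p.1) as $L\to\infty$. In that limit the data fill the whole simplex, including neighborhoods of its vertices.

Identifiability holds far beyond that setting. For $N\ge3$, Craig's simplex is unique and correct whenever the uniform pixel purity level exceeds $1/\sqrt{N-1}$ [3]; see also [4]. Barbarino, Gillis and Saha [5] prove robustness under the same condition. These results concern the global solution of a problem that is NP-hard in general [6]. The closest algorithmic work is the maximum volume inscribed ellipsoid (MVIE) method [7]. It succeeds under the same condition, but it enumerates the facets of the data hull, which may be exponentially many.

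Polynomial-time guarantees exist for nearly pure pixels [8], for special support patterns [9], and for particular random models [10–13]. We know of no published polynomial-time guarantee that assumes only a purity level of order $1/\sqrt N$.

This paper gives one. For polynomially many noiseless pixels, it suffices that

$$\gamma\ \ge\ \frac{1+\tilde O(N^{-1/4})}{\sqrt{N-1}}\quad\text{(deterministic)},\qquad \gamma\ \ge\ \frac{1+\tilde O(N^{-1/3})}{\sqrt{N-1}}\quad\text{(randomized)}.$$

We do not reach the identifiability threshold $1/\sqrt{N-1}$ itself.

The algorithm generates hyperplanes for the ellipsoid program of [7] one at a time. It also requires the ellipsoid to be dominated by a weighted second moment of the pixels, as in optimal design [14]. The main step is to show that the resulting local search cannot stop at a wrong ellipsoid. Using data points as search directions recalls Spielman, Wang and Wright [12]. Our use of Gaussian maxima for polytopes with few vertices is classical; see, e.g., [15].

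*Notation:* Vector inequalities are componentwise, and $\preceq$ is the semidefinite order. The all-one vector is $\mathbf1$, and $e_i$ is the $i$th unit vector. The Euclidean or operator norm is $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\|x\|_Q^2=x^TQx$. Positive and negative parts are $x^+$ and $x^-$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

We observe noiseless pixels $x[n]=As[n]\in\mathbb R^M$ for $n=1,\dots,L$, where $A=[a_1\cdots a_N]$ and $N\ge3$ is known. The assumptions of [1] are:

- **(A1)** $s[n]\ge0$.
- **(A2)** $\mathbf1^Ts[n]=1$.
- **(A3)** $\min\{L,M\}\ge N$, and $A\ge 0$ has full column rank.
- **(A4)** The $s[n]$ are i.i.d. Dirichlet vectors.

We keep (A1)–(A3) and replace (A4). For $1/\sqrt{N-1}<\gamma\le1$, define

$$\mathcal R(\gamma)=\{s\ge0:\ \mathbf1^Ts=1,\ \|s\|\le\gamma\},\qquad \tau=\sqrt{N-\gamma^{-2}}.$$

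The margin is $\tau^2/N$, and $\tau$ is the parameter $q$ of [5].

- **(A5)** There is a set $\mathcal S$ of $L_0$ abundance vectors, not necessarily observed, with $\mathcal R(\gamma)\subseteq\operatorname{conv}\mathcal S$ and
$$\mathcal S_\zeta:=(1-\zeta)\mathcal S+(\zeta/N)\mathbf1\ \subseteq\ \operatorname{conv}\{s[1],\dots,s[L]\}.$$

Here $0\le\zeta\le1/4$ is a tolerance. If $\zeta=0$ and $\mathcal S$ consists of the observed abundances, (A5) says exactly that the uniform pixel purity level of [3] is at least $\gamma$. Adding pixels preserves (A5), with the same $L_0$.

Choose affine coordinates $\tilde x[n]\in\mathbb R^{N-1}$ on the affine hull of the data. Craig's simplex is a minimum-volume simplex containing all $\tilde x[n]$. We use the theorem of [3] that the unit simplex is the unique minimum-volume simplex enclosing $\mathcal R(\gamma)$.

Given the data, $N$ and $\gamma$, the task is to find $a_1,\dots,a_N$. For rational input, "polynomial time" means polynomial in the input length.

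## 3. HYPERPLANE-BASED PROBING ALGORITHM

Put $y_n=(1,\tilde x[n])\in\mathbb R^N$ and $\mathcal C=\operatorname{cone}\{y_1,\dots,y_L\}$. Call $f$ *valid* if $f^Ty_n\ge0$ for all $n$.

Our constructions commute with the changes of coordinates $y\mapsto Ty$, $f\mapsto T^{-T}f$, and $H\mapsto TH$ for the matrix $H$ below. In the analysis we may therefore take $y_n=s[n]$. The true hyperplanes then have normal vectors $e_1,\dots,e_N$.

**Proposition 1.** *Under (A1)–(A3) and (A5), the following hold.*

**(F1)** *If $f$ is valid, $x\le\mathbf1$ and $\|x\|\le\tau$, then $f^Tx\le(1+4\zeta)\mathbf1^Tf$.*

**(F2)** *If $u\ge0$ and $\|u\|\le\tau/2$, then $\mathbf1+u\in\operatorname{cone}\mathcal S_\zeta\subseteq\mathcal C$.*

*Proof:* Let $z\ge0$ and $\|z-\mathbf1\|\le\tau$. Then $2\,\mathbf1^Tz\ge\|z\|^2+\gamma^{-2}\ge2\|z\|/\gamma$, so $z\in\operatorname{cone}\mathcal R(\gamma)$. With $\bar z=\mathbf1^Tz/N\le2$, it follows that
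$$(1-\zeta)z+\zeta\bar z\mathbf1\in\operatorname{cone}\mathcal S_\zeta .$$
Taking $z=\mathbf1$ gives $\mathbf1^Tf\ge0$, and $z=\mathbf1-x$ then gives (F1). For (F2), take $z=\mathbf1+(u-\zeta\bar u\mathbf1)/(1-\zeta)$, where $\bar u=\mathbf1^Tu/N$. ∎

### 3.1. Normal Vector Estimation

Fix a small absolute constant $c_0$, and set $\varepsilon=c_0/N^2$ and $\kappa=\tau^2/36$. Our margin conditions will ensure $\kappa\ge1$. For positive pixel weights $\beta_n$, write
$$\sigma=\sum_n\beta_ny_n,\qquad W=\sum_n\beta_ny_ny_n^T .$$
Given a list $\mathcal F$ of valid vectors, consider

$$
\begin{aligned}
\max_{H\in\mathbb R^{N\times N},\,\beta}\quad&\log|\det H|+\frac\varepsilon L\sum_n\log\beta_n\\
\text{s.t.}\quad&\sum_n\beta_n=N,\qquad HH^T\preceq\kappa W,\qquad \|H^Tf\|\le f^T\sigma\quad(f\in\mathcal F).
\end{aligned}\tag{1}
$$

Only $HH^T$ matters. Restricting $H$ to be symmetric positive definite, in any coordinates, makes (1) convex. We solve it to additive accuracy $\chi=\varepsilon\rho^2/(4L)$, where $\rho=c\varepsilon/N$ with $c$ sufficiently small.

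Scale each $f_j\in\mathcal F$ so that $f_j^T\sigma=1$, and let $\theta_j=H^Tf_j$. Thus $\|\theta_j\|\le1$. Next find $\mu_j\ge0$ such that $\Pi:=I-\sum_j\mu_j\theta_j\theta_j^T\succeq0$ and

$$\sum_j\mu_jf_j^Ty_n+\frac\kappa2\|H^{-1}y_n\|_\Pi^2+\frac{\operatorname{tr}\Pi}{2N}\le1+\varepsilon\quad\text{for all }n.\tag{2}$$

Let $\Omega=2\Pi-\Pi^2$, so that $0\preceq\Omega\preceq I$ and $\Omega\preceq2\Pi$. Define three finite sets.

- The *base vectors* $\mathcal V$ are $0$ and the vectors $v_j=(I-\Pi)\theta_j$.
- The *directions* $\mathcal U$ are $e_1,\dots,e_N$ and the nonzero vectors $\Omega w$, for $w=H^{-1}y_n$ or $w=H^TW^{-1}y_n$. Each such $w$ is first rescaled so that $1/2\le\|w\|_\Omega\le1$.
- The *steps* are $0$ and the powers of two in $[\varepsilon,1]$.

With $\hat\sigma=(1+\varepsilon)\sigma$, to *probe* $x$ means to test by linear programming whether

$$z(x):=\tfrac12(1+\|x\|^2)\hat\sigma-Hx\ \in\ \mathcal C.\tag{3}$$

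We probe $v\pm tu$ for every base vector $v$, direction $u$ and step $t$. A failed probe yields a facet normal $f$ of $\mathcal C$ with $f^Tz(x)<0$. We add it to $\mathcal F$ and solve (1) again.

**Proposition 2.** *Suppose that $\kappa\ge1$ and the $y_n$ span $\mathbb R^N$. Then multipliers satisfying (2) exist in every round, and each round takes polynomial time. A round in which all probes pass is reached within $O(LN^9\log N)$ rounds.*

### 3.2. Hyperplane Estimation and Performance Analysis

After the last round, solve for each $v\in\mathcal V$ the linear program

$$\max\{f^THv:\ f\text{ valid},\ f^T\sigma=1\}.\tag{4}$$

Retain a maximizer if the value is at least $0.9$. From the retained vectors choose a maximal subset with pairwise distances $\|H^T(f-f')\|>1/2$. Under the hypotheses below, this gives $N$ hyperplanes $\{\tilde x:f^T(1,\tilde x)=0\}$. Intersecting them $N-1$ at a time gives the vertices, as in [1].

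**Table 1.** The probing algorithm.

| Step | Operation |
|---|---|
| Given | The pixels, $N$ and $\gamma$. |
| 1 | Form the $y_n$ and set $\mathcal F=\emptyset$. |
| 2 | Solve (1), then (2). |
| 3 | Run the probes. If one fails, add its facet normal to $\mathcal F$ and return to Step 2. |
| 4 | Solve (4) and select the hyperplanes. |
| Output | Their vertices $\hat a_1,\dots,\hat a_N$, expressed in $\mathbb R^M$. |

In the next two theorems $C_0$ is a sufficiently large absolute constant. They and Proposition 2 are proved in the Appendix.

**Theorem 1.** *Assume noiseless data satisfying (A1)–(A3) and (A5), with $\zeta\le c_0/N^2$ and*

$$1-\frac1{N\gamma^2}\ \ge\ C_0\frac{\sqrt{\log L_0}}{N^{1/4}}.\tag{5}$$

*The algorithm of Table 1 is deterministic and runs in polynomial time. After relabeling, its output satisfies*

$$\max_i\|\hat a_i-a_i\|\le CN\zeta\max_{k,l}\|a_k-a_l\|.\tag{6}$$

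*If $\zeta=0$, the output is exactly the true simplex, which is also the unique Craig's simplex.*

**Theorem 2.** *In Theorem 1, suppose that $L_0\le L$ and replace (5) by*

$$1-\frac1{N\gamma^2}\ \ge\ C_0\frac{\log L}{N^{1/3}}.\tag{7}$$

*With the additional random probes of Section 6.4, the algorithm runs in polynomial time and satisfies (6) with probability at least $1-2^{-N}$.*

Theorem 1 also gives the asymptotic conclusion of [1] for distributions that stay away from the vertices.

**Corollary 1.** *Assume (A1)–(A3) and noiseless data with i.i.d. abundances. Suppose that the convex hull of their support contains a set $\mathcal S$ of $L_0$ points with $\mathcal R(\gamma)\subseteq\operatorname{conv}\mathcal S$, and that (5) holds. Then the output of Table 1 and Craig's simplex both converge to the true simplex w.p.1 as $L\to\infty$. This applies to (A4) whenever $N$ exceeds an absolute constant.*

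*Proof:* W.p.1 the sample is dense in the support. The increasing sample hulls therefore exhaust the relative interior of the support's convex hull. For each $\zeta>0$ they eventually contain the finite set $\mathcal S_\zeta$, so (6) gives convergence of the output.

Craig's simplices eventually contain a fixed ball, and their volume is at most the true volume, so they are bounded. Every limit point encloses $\mathcal R(\gamma)$ and hence is the true simplex by [3].

Under (A4), take $\mathcal S=\{e_1,\dots,e_N\}$ and $\gamma=1$. ∎

**Remark 1.** Random search cannot exploit such small margins, even when the true center and metric are supplied. A uniformly random ray from $\mathbf1$ reaches a true hyperplane within distance $\tau$ with probability at most $Ne^{-N/(2\tau^2)}$. Polynomially many such rays thus require a margin of order at least $1/\log N$. At the margin (7), with $L$ polynomial in $N$, one would need $\exp(N^{1/3-o(1)})$ rays.

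**Remark 2.** Conditions (5) and (7) can hold only when $N$ exceeds an absolute constant. For bounded $N$, the facet enumeration in [7] is already polynomial in $L$. Our polynomial has high degree, and no practical speed advantage over HyperCSI is claimed.

## 4. AN EXAMPLE

Condition (5) can hold with polynomially many pixels, all of them heavily mixed. Let $N$ be large, $\tau^2=C_0N^{3/4}\sqrt{3\log N}$ and $p=\tau^{-2}$. Draw $N^3$ vectors $B$ with independent Bernoulli$(p)$ entries, and normalize each to sum one. With high probability, every pixel mixes $\Theta(N^{1/4}/\sqrt{\log N})$ endmembers in equal proportions.

To verify purity, suppose that $f^Tz<0$ for some $z\ge0$ with $\|z-\mathbf1\|\le\tau$. Round the entries in $(0,1/2)$ randomly and without bias to $\{0,1/2\}$. Some outcome $z'$ has $f^Tz'<0$ and $\|z'-\mathbf1\|\le2\tau$.

If the entries of $B$ are instead Bernoulli$(pz_i')$, then $f^TB$ has negative mean, and it is constant or has kurtosis $O(1/p)$. By Hölder's inequality it is negative with probability at least $cp$. The likelihood ratio of the two laws has second moment
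$$\prod_i\Big(1+\frac{p(z_i'-1)^2}{1-p}\Big)\le e^8 .$$
Hence $\Pr(f^TB<0)\ge cp^2$ under the original law.

By the $\epsilon$-net theorem [17], $Cp^{-2}N\log N\le N^3$ samples meet all halfspaces of this probability, with high probability. So no such $f$ is valid. The vectors $z$ above generate $\operatorname{cone}\mathcal R(\gamma)$, and thus (A5) holds with $\zeta=0$. Theorem 1 recovers the endmembers exactly, even after an adversary adds any number of other mixtures.

## 5. CONCLUSIONS

For noiseless data and $N$ above an absolute constant, the probing algorithm has these guarantees:

- It finds Craig's simplex exactly, from finitely many pixels and in polynomial time, assuming uniform purity rather than a distribution.
- It needs a margin of $CN^{-1/4}\sqrt{\log L}$, or $CN^{-1/3}\log L$ with randomization.
- It is asymptotically correct w.p.1 for the distributions of Corollary 1, which need not produce nearly pure pixels.

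Smaller margins, down to the identifiability threshold $1/N$, are not treated here.

## 6. APPENDIX: PROOFS

### 6.1. Proof of Proposition 2

*Stability.* Let $(H^*,\beta^*)$ solve (1), and use coordinates in which $H^*=I$. Let $\phi(x)=x-1-\log x$, so that $\phi(x)\ge\min\{(x-1)^2,1\}/4$. By first-order optimality, the value of a feasible point falls short of the optimum by at least
$$\sum_l\phi(\lambda_l)+\frac\varepsilon L\sum_n\phi(\beta_n/\beta_n^*),$$
where the $\lambda_l$ are the singular values of $H$. Every feasible point within $\chi$ of the optimum therefore satisfies

$$|\lambda_l-1|\le\rho,\qquad|\beta_n/\beta_n^*-1|\le\rho.\tag{8}$$

*Multipliers.* Program (1) is strictly feasible. Normalize the listed vectors by $f_j^{*T}\sigma^*=1$. The KKT conditions give $\mu_j^*\ge0$, $\Pi^*\succeq0$ and $\nu$ with

$$I=\sum_j\mu_j^*f_j^*f_j^{*T}+\Pi^*,\qquad \frac{\varepsilon}{L\beta_n^*}+\sum_j\mu_j^*f_j^{*T}y_n+\frac\kappa2\|y_n\|_{\Pi^*}^2=\nu.$$

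Complementarity gives $\sum_j\mu_j^*=N-\operatorname{tr}\Pi^*$ and $\kappa\operatorname{tr}(\Pi^*W^*)=\operatorname{tr}\Pi^*$. Summing the second equation with weights $\beta_n^*$ yields
$$\nu=1+\varepsilon/N-\operatorname{tr}\Pi^*/(2N).$$
The two equations also give $\|y_n\|^2\le2\|y_n\|+4/\kappa$, so $\|y_n\|\le4$.

At the computed point take $\mu_j=(1+2\rho)^{-2}(f_j^{*T}\sigma)^2\mu_j^*$. By (8),
$$\rho I\preceq H^{-T}\Pi H^{-1}\preceq\Pi^*+C\rho I,\qquad \operatorname{tr}\Pi\le\operatorname{tr}\Pi^*+C\rho N,$$
and $\mu_jf_j^Ty_n\le\mu_j^*f_j^{*T}y_n$. The left side of (2) is thus at most $1+\varepsilon/N+C\kappa\rho\le1+\varepsilon/2$.

The solutions of (2) therefore contain a ball of inverse polynomial radius, and they satisfy $\mu_j\le2N$. The ellipsoid method [16] solves (1) to accuracy $\chi$, and (2), in polynomial time. The listed vectors are facet normals of $\mathcal C$, so their bit lengths stay polynomial.

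*Progress.* A failed probe gives $\|H^Tf\|>(1+\varepsilon)f^T\sigma$, because $(1+\|x\|^2)/2\ge\|x\|$. By (8), every point within $\chi$ of the old optimum violates the new constraint. The optimal value therefore drops by at least $\chi$.

*Range.* Let $\beta^\circ\ge0$, with sum $N$, maximize $\det W$. Its optimality condition is $y_n^T(W^\circ)^{-1}y_n\le1$ for all $n$ [14]. For valid $f$,
$$\|f\|_{W^\circ}^2\le(f^T\sigma^\circ)\max_nf^Ty_n\le(f^T\sigma^\circ)\|f\|_{W^\circ}.$$
Hence $H=(W^\circ)^{1/2}/2$ and $\beta_n=(\beta_n^\circ+N/L)/2$ are feasible for every list. On the other hand, no value of (1) exceeds $\frac12\log\det(\kappa W^\circ)+\varepsilon\log(N/L)$.

The total decrease is thus $O(N\log N)$, and there are $O(N\log N/\chi)=O(LN^9\log N)$ rounds. The argument applies to any polynomial number of probes per round. ∎

### 6.2. The Last Round

Return to the coordinates $y_n=s[n]$, and suppose that all probes pass. Then $z(x)\ge0$ for every probed $x$.

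Let $h_i^T$ be row $i$ of $H$. Let $m_i=\max_{v\in\mathcal V}h_i^Tv$, attained at $v^i$. The probe with step $0$ gives

$$0\le m_i\le\tfrac12\hat\sigma_i(1+\|v^i\|^2)\le\hat\sigma_i.\tag{9}$$

Put $d_i=1-m_i/\hat\sigma_i+\varepsilon$ and $\delta_i=8\hat\sigma_i\sqrt{d_i}$. The first lemma says that a hyperplane which a base vector nearly reaches has a tightly constrained normal.

**Lemma 1.** *For all $i$ and $u\in\mathcal U$,*
$$\|v^i\|_\Omega^2\le2d_i,\qquad|(h_i-\hat\sigma_iv^i)^Tu|\le\tfrac52\hat\sigma_i\sqrt{d_i}.\tag{10}$$
*For $w=H^{-1}y_n$ and for $w=H^TW^{-1}y_n$,*
$$|h_i^T\Omega w|\le\delta_i\|w\|_\Omega.\tag{11}$$

*Proof:* For $v=(I-\Pi)\theta$ with $\|\theta\|\le1$, we have $\|v\|_\Omega^2\le\|\theta\|_\Omega^2\le1-\|v\|^2$. For $v=v^i$ this is at most $2d_i$ by (9).

Expanding $z_i(v^i\pm tu)\ge0$, and using $\|u\|\le1$, gives
$$t\,|(h_i-\hat\sigma_iv^i)^Tu|\le\hat\sigma_i(d_i+t^2/2).$$
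A step $t\in[\sqrt{d_i}/2,\sqrt{d_i}]$ proves (10).

For the rescaled $w$, combine (10) with $|v^{iT}\Omega w|\le\sqrt{2d_i}$. This gives $|h_i^T\Omega w|\le4\hat\sigma_i\sqrt{d_i}\le\delta_i\|w\|_\Omega$. ∎

Define
$$r=\operatorname{tr}\Pi,\qquad g=\Big(1+\varepsilon-\frac r{2N}\Big)\mathbf1-\sum_j\mu_jf_j,\qquad\eta=\mathbf1^Tg,$$
$$G=H^{-T}\Omega H^{-1},\qquad Z=H\Omega H^{-1}.$$

By (2) and convexity, $\|y\|_G^2\le(4/\kappa)g^Ty$ throughout the data hull. Thus $g$ is valid and $\eta\ge0$. If $z=\sum_yc_yy$ is a nonnegative combination of points of the hull, Cauchy–Schwarz gives

$$\sum_yc_y\|y\|_G\le\frac{12}\tau\sqrt{(\mathbf1^Tz)(g^Tz)}.\tag{12}$$

Let $\mathcal G=\{i:\hat\sigma_i\le4\}$. Set $D_i=\min\{3,1/m_i\}$ on $\mathcal G$, and $D_i=0$ elsewhere. The numbers $b_i=D_i+\hat\sigma_i-2$ satisfy

$$b_i\ge(\hat\sigma_i-m_i)+\tfrac14(1-m_i)^2\quad(i\in\mathcal G),\qquad b_i>2\quad(i\notin\mathcal G).\tag{13}$$

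We measure the distance from the true configuration by the *defect*
$$\Delta=\eta+r/2+\sum_ib_i+\varepsilon N .$$
All its terms are nonnegative, and (13) implies

$$\sum_{i\in\mathcal G}\delta_i^2\le C\Delta.\tag{14}$$

We will bound $\Delta$ by a fraction of itself, plus a small error.

**Lemma 2.** *For every index set $\mathcal J$,*
$$\Delta\le3|\mathcal J|+3\sum_{i\in\mathcal G\setminus\mathcal J}|Z_{ii}|+(3\varepsilon+8\zeta)N.$$

*Proof:* Let $D$ be the diagonal matrix with entries $D_i$ outside $\mathcal J$ and zeros on $\mathcal J$. By the definition of $m_i$, we have $DHv_j\le\mathbf1$. Jensen's inequality gives $W\preceq\operatorname{diag}(\sigma)$, so
$$\|DH\|^2\le\kappa\max_iD_i^2\sigma_i\le36\kappa=\tau^2 .$$

Apply (F1) to $f_j$ and $x=DHv_j$, and sum with weights $\mu_j$. The left side is
$$\sum_j\mu_j\theta_j^TH^{-1}DH(I-\Pi)\theta_j=\operatorname{tr}\big(H^{-1}DH(I-\Pi)^2\big)=\operatorname{tr}D-\operatorname{tr}(DZ).$$
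The right side is
$$(1+4\zeta)(N+\varepsilon N-r/2-\eta)\le N+\varepsilon N-r/2-\eta+8\zeta N .$$
Finally, $\operatorname{tr}D\ge\sum_ib_i+N-\varepsilon N-3|\mathcal J|$. Rearranging proves the claim. ∎

Cauchy–Schwarz gives $|Z_{ii}|\le\|h_i\|_\Omega\sqrt{G_{ii}}$. The next two lemmas control these factors.

**Lemma 3.** $X:=\sum_{i\in\mathcal G}\|h_i\|_\Omega^2\le C\tau\Delta$.

*Proof:* Let $w_n=H^TW^{-1}y_n$. Then $h_i=\sum_n\beta_ny_{ni}w_n$, and
$$\sum_n\beta_n\|w_n\|_\Omega^2=\operatorname{tr}(\Omega H^TW^{-1}H)\le2\kappa r .$$
Use (11), and then Cauchy–Schwarz with weights $\beta_ny_{ni}$:
$$X\le\sum_{i\in\mathcal G}\sum_n\beta_ny_{ni}\delta_i\|w_n\|_\Omega\le\Big(\sum_{i\in\mathcal G}\sigma_i\delta_i^2\Big)^{1/2}(2\kappa r)^{1/2}.$$
Now apply (14) and $r\le2\Delta$. ∎

**Lemma 4.** *Let $0\le k\le\tau^2$ be an integer, and let $\mathcal I$ index the $k$ largest entries of $g$. Put $k'=\max\{k,1\}$. Then*
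$$\sum_{i\in\mathcal I}g_i^+\le2\eta,\qquad\sum_{i\notin\mathcal I}G_{ii}\le\frac{CN\eta\log L_0}{\tau^3\sqrt{k'}}.$$

*Proof:* The first bound is (F1) applied to the indicator vector of the positive entries in $\mathcal I$.

Let $g'$ be $g^+$ with its entries in $\mathcal I$ set to zero. We claim that $\|g'\|\le2\eta/\sqrt{k'}$. Suppose not, and put $x=\sqrt{k'}\,g'/\|g'\|$. Then $x\le\mathbf1$: this is immediate for $k\le1$, and it follows from $g_i'\le2\eta/k$ for larger $k$. Since $\|x\|\le\tau$ and $g^Tx>2\eta$, this contradicts (F1).

Let $u\ge0$ vanish on $\mathcal I$, with $\|u\|\le\tau/2$. Then $z=\mathbf1+u$ satisfies $\mathbf1^Tz\le2N$ and $g^Tz\le2\tau\eta/\sqrt{k'}$.

Draw $\xi\sim\mathcal N(0,G)$ and let $\Lambda=\max_{y\in\mathcal S_\zeta}|\xi^Ty|/\|y\|_G$, with $0/0=0$. The Gaussian union bound gives $\mathbb E\Lambda^2\le C\log L_0$. By (F2) and (12), every $z$ as above satisfies
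$$|\xi^Tz|^2\le\frac{C\Lambda^2N\eta}{\tau\sqrt{k'}} .$$

Apply this with $u=0$, and with $u$ of length $\tau/2$ proportional to $\xi^+$ or to $\xi^-$ outside $\mathcal I$. Subtracting gives
$$\sum_{i\notin\mathcal I}\xi_i^2\le\frac{C\Lambda^2N\eta}{\tau^3\sqrt{k'}} .$$
Take expectations. ∎

### 6.3. Proof of Theorem 1

*The defect is small.* By (11), $|(Zy_n)_i|\le\delta_i\|y_n\|_G$. By (F2), both $\mathbf1$ and $\mathbf1+\tau e_i/2$ are nonnegative combinations of pixels. Applying (12) to each and subtracting gives

$$|Z_{ii}|\le C\delta_i\tau^{-2}\sqrt{N(\eta+\tau g_i^+)}.\tag{15}$$

Take $\mathcal I$ as in Lemma 4, with $k\ge1$. On $\mathcal I$, use (14), (15) and the first bound of Lemma 4. Outside $\mathcal I$, use Lemma 3 and the second bound. Cauchy–Schwarz and $\eta\le\Delta$ yield

$$\sum_{i\in\mathcal G}|Z_{ii}|\le C\Delta\left(\sqrt{\frac{N(k+\tau)}{\tau^4}}+\sqrt{\frac{N\log L_0}{\tau^2\sqrt k}}\right).$$

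Choose $k=\lfloor c\tau^4/N\rfloor\le\tau^2$ with $c$ small. Condition (5) reads $\tau^4\ge C_0^2N^{3/2}\log L_0$. For large $C_0$ we thus have $k\ge1$, and the right side is at most $\Delta/6$. Lemma 2 with $\mathcal J=\emptyset$ now gives

$$\Delta\le C(\varepsilon+\zeta)N\le Cc_0/N.\tag{16}$$

*The matrix $H$ is nearly orthogonal.* By (13) and (16), every index lies in $\mathcal G$. For small $c_0$ we also have $m_i\ge0.99$ and $\|\sigma-\mathbf1\|\le0.01$.

The directions $e_1,\dots,e_N$ in (10) give $\|h_i-\hat\sigma_iv^i\|^2\le N\delta_i^2$. By (9), $\|h_i\|^2\le\hat\sigma_i^2+\|h_i-\hat\sigma_iv^i\|^2$. Therefore
$$\|H\|_*\le\sum_i\|h_i\|\le\sum_i\Big(\hat\sigma_i+\frac{N\delta_i^2}{2\hat\sigma_i}\Big)\le N+Cc_0 .$$

Next, $H^{-T}(I-\Pi)=\sum_j\mu_jf_j\theta_j^T$, and (F1) gives $\|f_j\|\le(1+4\zeta)\mathbf1^Tf_j$. Since $\|\Pi\|\le2\Delta$,
$$\|H^{-1}\|_*\le\frac{(1+4\zeta)(1+\varepsilon)N}{1-2\Delta}\le N+Cc_0 .$$
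The singular values of $H$ thus satisfy $\sum_l(\lambda_l+\lambda_l^{-1}-2)\le Cc_0$. For small $c_0$ they all lie in $[0.99,1.01]$.

*Program (4) finds the true hyperplanes.* Fix $v\in\mathcal V$, put $a=Hv$, and let $f$ solve (4). Then $\|a\|\le1.01$.

First suppose that all $a_i\le0.8$. Applying (F1) to $x=(1+4\zeta)\mathbf1-\sigma+a/0.85$ gives $f^Ta\le0.85$, so $f$ is not retained.

Now suppose that some $a_i>0.8$. The other entries of $a$ are then at most $0.62$. Since $e_i/\sigma_i$ is feasible in (4), the point $z=\sigma-(\sigma_i/a_i)a$ satisfies $f^Tz\le0$. Moreover $z_i=0$, its other entries are at least $0.2$, and $\|z-\mathbf1\|\le1.3$.

For any $w$ with $w_i=0$ and $\|w\|\le0.2$, (F1) applied to $x=\mathbf1-z+w$ gives $f^Tw\le4\zeta\mathbf1^Tf$. Writing $f^{(i)}$ for entry $i$ of $f$, we obtain $\|f-f^{(i)}e_i\|\le20\zeta\mathbf1^Tf$. It follows that $\mathbf1^Tf\le2f^{(i)}$ and

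$$\|f/f^{(i)}-e_i\|\le40\zeta.\tag{17}$$

Every retained $f$ is therefore within $0.02$ of some $e_i$. Every $i$ occurs, because $v^i$ gives a value of at least $m_i/\sigma_i>0.9$. The selection rule keeps exactly one vector for each $i$.

*The vertices.* Let $F$ have as row $i$ the selected vector for $i$, normalized as in (17). Then $\|F-I\|\le40\sqrt N\zeta\le1/2$, so $\|F^{-1}e_i-e_i\|_1\le80N\zeta$. The barycentric coordinates of $\hat a_i$ are $F^{-1}e_i$ rescaled to sum one, which proves (6).

Proposition 2 gives the running time. For $\zeta=0$, uniqueness of Craig's simplex follows from [3]. ∎

### 6.4. Proof of Theorem 2

*The sample.* Draw once $T=CN^5L^2$ independent uniform vectors $\xi\in\{\pm1\}^N$, and let $\hat{\mathbb E}$ denote the average over them. By Hoeffding's inequality and the VC uniform deviation bound [18], the following hold with probability at least $1-2^{-N}$:

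- Every fourth moment of the coordinates is within $N^{-2}$ of its expectation.
- Every halfspace has empirical probability within $C\sqrt{N/T}\le1/(NL)$ of its true probability.

On this event, for every matrix $P$ and all $w_1,\dots,w_L$ of norm at most one,

$$\hat{\mathbb E}\,\xi\xi^T\succeq\tfrac12I,\qquad\hat{\mathbb E}\|P\xi\|^4\le4\|P\|_F^4,\qquad\hat{\mathbb E}\max_n(\xi^Tw_n)^2\le C\log L.\tag{18}$$

The first two bounds follow by expanding in moments. For the third, each $(\xi^Tw_n)^2$ is at most $N$, and it exceeds $2\log(2NL)$ on at most a fraction $3/(NL)$ of the sample.

*The additional probes.* In each round choose an $N\times N$ matrix $P$ with $\Omega/4\preceq PP^T\preceq\Omega$. For each base vector $v$ and step $t$, probe $v\pm tP\xi$ for all sampled $\xi$. If these probes pass, the linear programs supply representations
$$z(v\pm tP\xi)=\sum_n\alpha_n^\pm(\xi)y_n,\qquad\alpha_n^\pm(\xi)\ge0 .$$
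Put $w_n=\hat{\mathbb E}[(\alpha_n^--\alpha_n^+)\xi]$. For each nonzero $w_n$, add to $\mathcal U$ the vector $P\tilde w_n$, where $\tilde w_n$ is a multiple of $w_n$ with norm in $[1/2,1]$. Then run the ordinary probes. Proposition 2 and Lemmas 1–4 remain valid.

*A second bound on $X$.* Consider the last round. Fix $i$, take $v=v^i$, and choose a step $t$ within a factor two of $\sqrt{d_i/(1+r)}$. Let $q=P^T(h_i-\hat\sigma_iv)$. Coordinate $i$ of (3) gives

$$\sum_ny_{ni}(\alpha_n^--\alpha_n^+)=2t\,q^T\xi,\qquad\sum_ny_{ni}(\alpha_n^-+\alpha_n^+)\le\hat\sigma_i\big(2d_i+t^2\|P\xi\|^2\big).$$

By the first relation, (18), and (10) for the new directions,
$$t\|q\|^2\le2t\,\hat{\mathbb E}(q^T\xi)^2=\sum_ny_{ni}\,q^Tw_n\le\delta_i\sum_ny_{ni}\|w_n\|.$$
By the second relation, (18), and $\|P\|_F^2\le2r$,
$$\sum_ny_{ni}\|w_n\|\le\hat\sigma_i\,\hat{\mathbb E}\Big[\big(2d_i+t^2\|P\xi\|^2\big)\max_{n:\,w_n\ne0}\frac{|\xi^Tw_n|}{\|w_n\|}\Big]\le C\hat\sigma_id_i\sqrt{\log L}.$$

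Thus $\|q\|^2\le C\delta_i^2\sqrt{(1+r)\log L}$. Also $\|h_i\|_\Omega^2\le8\|q\|^2+4\hat\sigma_i^2d_i$ by (10). Summing over $\mathcal G$ with (14), and recalling Lemma 3, we get

$$X\le C\Delta\min\Big\{\tau,\sqrt{(1+\Delta)\log L}\Big\}.\tag{19}$$

*Conclusion.* Apply Lemma 4 with $k=\min\{\lfloor\eta/6\rfloor,\lfloor\tau^2\rfloor\}$. Since $\eta\le\Delta$,
$$\sum_{i\notin\mathcal I}G_{ii}\le\frac{CN\log L}{\tau^3}\Big(\frac\Delta\tau+\frac\Delta{\sqrt{1+\Delta}}\Big).$$
Together with (19) and Cauchy–Schwarz, this gives
$$\sum_{i\in\mathcal G\setminus\mathcal I}|Z_{ii}|\le C\Delta\sqrt{\frac{N(\log L)^{3/2}}{\tau^3}}\le\frac\Delta{12},$$
where the last step uses (7) with $C_0$ large.

Since $3|\mathcal I|\le\Delta/2$, Lemma 2 with $\mathcal J=\mathcal I$ proves (16). The remainder of Section 6.3 applies unchanged. ∎

## 7. REFERENCES

[1] C.-H. Lin, C.-Y. Chi, Y.-H. Wang, and T.-H. Chan, "A fast hyperplane-based MVES algorithm for hyperspectral unmixing," *Proc. IEEE ICASSP*, 2015. Extended version: arXiv:1510.08917.

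[2] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, 1994.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, 2015. arXiv:1406.5273.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, 2015.

[5] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[6] A. Packer, "NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes," *Discrete Comput. Geom.*, 2002.

[7] C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang, "Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization," *SIAM J. Imaging Sci.*, 2018. arXiv:1708.02883.

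[8] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[9] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," *Proc. ICML*, 2015.

[10] J. Anderson, N. Goyal, and L. Rademacher, "Efficient learning of simplices," *Proc. COLT*, 2013.

[11] A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu, "A spectral algorithm for latent Dirichlet allocation," *Proc. NIPS*, 2012.

[12] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *Proc. COLT*, 2012.

[13] J. Li, Y. Guo, and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[15] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

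[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[17] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
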